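# A short proof and a correction of adaptive wavelet risk bounds for a mixture density model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Cao's $L^p$ risk bounds ($1\le p<\infty$) for a data-driven wavelet estimator in a mixture model with known mixing ratio and known bounded contaminating density. The bounds concern bounded, compactly supported densities in $B^s_{r,q}(\mathbb R^d)$, for sufficiently regular wavelets and a sufficiently large penalty constant. The proof replaces the minimum in the oracle inequality by a maximum over resolution levels, and all the rates then come from one sum. We obtain the published bound except when $p=r(2s+d)/d$ and $q>r$. In that case it is false: our bound has the extra factor $(\ln n)^{1-r/q}$, which no estimator can avoid on sufficiently large Besov balls. The same argument gives the pointwise rate under a local Hölder condition, uniformly away from the boundary of the neighborhood.

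**Keywords:** wavelet; mixture model; density estimation; oracle inequality; Besov space

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from the density

$$g(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\mathbb R^d. \tag{1.1}$$

The ratio $\theta\in(0,1)$ and the bounded density $h$ are known, and the bounded density $f$ is to be estimated. For uniform $h$ and unknown $\theta$, kernel estimators were studied by Nguyen and Matias [15] and Chagny et al. [2]. Liang and Kou [12] and Kou and Liang [9] treated (1.1) with linear and nonlinear wavelet estimators.

In 2026, Cao [1] selected the resolution level separately at each point, following Goldenshluger and Lepski [6] and Liu and Wu [13]. The main result of that paper, [1, Theorem 5.2], bounds the $L^p$ risk over Besov balls. It is deduced from an oracle inequality whose leading term is

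$$\min_j\Big\{\max_{k\ge j}B_k(x)+\tau_j\Big\}, \tag{1.2}$$

where $B_j$ is the bias and $\tau_j$ the noise threshold at level $j$.

The main work is to integrate the $p$th power of (1.2). Following [6], Cao splits the domain into dyadic level sets of (1.2) and tunes a resolution level to each set. Each measure is estimated in two ways, using Chebyshev's inequality and a Besov embedding, and the two estimates are then balanced. Lepski and Willer [11] use a continuous version, with an optimization over bandwidths at every threshold. Both [6] and [11] cover the harder setting of anisotropic smoothness and unbounded support.

Our proof needs neither level sets nor tuned resolution levels. For bounded $f$, the quantity (1.2) is at most a constant times

$$\tau_0+\max_j\min\{B_j(x),\tau_j\}.$$

A maximum can be integrated term by term, and the inequality $\min\{B,\tau\}^p\le\tau^{p-r}B^r$ for $r\le p$ brings in the Besov norm directly. One sum over $j$ then yields every rate. The stochastic term requires only one exponential moment, and no result of [1] is used.

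The underlying idea, that the local risk is governed by the scale at which the bias crosses the noise level, is due to Lepski, Mammen and Spokoiny [10] in the white noise model. It was developed by Kerkyacharian, Lepski and Picard [7] and Kerkyacharian and Picard [8]. Our oracle inequality is the usual comparison argument of [1, 6] in shortened form. What we add is the termwise form of the integration, which also keeps track of the index $q$.

Two statements of [1] need correction, and we prove that both corrections are necessary.

- When $p=r(2s+d)/d$ and $q>r$, the bound of [1, Theorem 5.2] must be multiplied by $(\ln n)^{1-r/q}$. Theorem 6.1 gives a matching minimax lower bound for balls of sufficiently large radius. For all other parameters we prove the bound as published. An extra logarithm at this index is a familiar phenomenon: it occurs in the upper bounds of [6], and logarithms depending on $q$ occur in Donoho et al. [4, 5].
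- The pointwise bound [1, Theorem 5.1] is uniform at any fixed positive distance from the boundary of the Hölder neighborhood, but not up to that boundary (Remark 5.1).

Section 2 fixes the notation and bounds the bias. Sections 3 and 4 contain the oracle inequality and two propositions, from which Section 5 derives the risk bounds. Section 6, which is not needed for the upper bounds, proves the lower bound. Section 7 concludes.

## 2. Function spaces and data-driven estimator

Throughout, $n\ge3$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on the fixed parameters, but not on $n$, $j$, $x$ or the member $f$ of the class considered.

### 2.1. Wavelets and function spaces

As in [1], $\Phi$ is a tensor product Daubechies scaling function that is $t$ regular. Thus $\Phi$ and its wavelets $\Psi^\ell$, $1\le\ell<2^d$, are compactly supported and of class $C^t$. Write $\Phi_{jk}=2^{jd/2}\Phi(2^j\cdot-k)$, and define $\Psi^\ell_{jk}$ likewise. The projection onto the $j$th scaling space is

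$$P_jf(x)=\int K_j(x,y)f(y)\,dy,\qquad K_j(x,y)=\sum_{k\in\mathbb Z^d}\Phi_{jk}(x)\Phi_{jk}(y).$$

Put $A=\sup|K_0|$, and choose $R$ so that $K_0(x,y)=0$ for $|x-y|>R$. Scaling and orthonormality give

$$|K_j(x,y)|\le A2^{jd}I_{\{|x-y|\le R2^{-j}\}},\qquad \int K_j(x,y)^2dy=K_j(x,x)\le A2^{jd}. \tag{2.1}$$

We use the classical fact that $P_j\pi=\pi$ for all polynomials $\pi$ of degree at most $t$, so that the wavelets are orthogonal to these polynomials [14, Chapter 2].

Let $\alpha_{0k}=\langle f,\Phi_{0k}\rangle$ and $\beta^\ell_{jk}=\langle f,\Psi^\ell_{jk}\rangle$. For $0<s<t$ and $r,q\in[1,\infty]$, the Besov norm is

$$\|f\|_{B^s_{r,q}}=\|\alpha_{0\cdot}\|_{l_r}+\|(b_j)_{j\ge0}\|_{l_q},\qquad b_j=2^{j(s+\frac d2-\frac dr)}\|\beta_{j\cdot}\|_{l_r}.$$

The class $B^s_{r,q}(M,T)$ consists of the densities $f\le M$ that are supported in $Q=[-T,T]^d$ and satisfy $\|f\|_{B^s_{r,q}}\le M$.

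Let $\Omega$ be open, and write $s=N+\epsilon$ with $N$ an integer and $0<\epsilon\le1$. The class $H^s(\Omega,M)$ consists of the densities $f\le M$ whose derivatives of order $N$ are $\epsilon$-Hölder on $\Omega$ with a fixed constant $L$. For $\rho>0$, let $\Omega^\rho$ be the set of points whose open ball of radius $\rho$ lies in $\Omega$.

The following estimates of the bias $B_j(x)=|P_jf(x)-f(x)|$ are standard. We include the proofs.

**Lemma 2.1.** *Let $f\le M$ be a density, $0<s<t$ and $j\ge0$.*

(i) *$B_j(x)\lesssim1$ for all $x$.*

(ii) *If $f\in H^s(\Omega,M)$, then $B_j(x)\lesssim2^{-js}$ for $x\in\Omega^\rho$.*

(iii) *If $\|f\|_{B^s_{r,q}}\lesssim1$ and $\sigma=(s-d/r)_+$, then*

$$\|B_j\|_\infty\lesssim2^{-j\sigma},\qquad \|B_j\|_r\le c_j2^{-js},\qquad\text{where }\|(c_j)\|_{l_q}\lesssim1.$$

*Proof.* Part (i) follows from (2.1).

For (ii), let $\pi$ be the Taylor polynomial of degree $N$ of $f$ at $x$. If $R2^{-j}<\rho$, then $|f-\pi|\lesssim2^{-js}$ on the support of $K_j(x,\cdot)$. Hence $B_j(x)=|P_j(f-\pi)(x)|\lesssim2^{-js}$. Part (i) covers the finitely many other $j$.

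For (iii), write $f-P_jf=\sum_{i\ge j}\Delta_i$ in $L^2$, where $\Delta_i=\sum_{\ell,k}\beta^\ell_{ik}\Psi^\ell_{ik}$. The supports at each level have bounded overlap, so

$$\|\Delta_i\|_r\lesssim2^{-is}b_i,\qquad\|\Delta_i\|_\infty\lesssim2^{-i(s-d/r)}b_i.$$

Summing the first bound gives $c_j=C\sum_{m\ge0}2^{-ms}b_{j+m}$, whose $l_q$ norm is bounded by Minkowski's inequality. Summing the second gives the uniform estimate when $\sigma>0$. When $\sigma=0$, use (i). □

### 2.2. Data-driven estimator

The linear estimator of [1, 9] can be written as

$$\widehat f_j(x)=\frac1{(1-\theta)n}\sum_{i=1}^nK_j(x,X_i)-\frac\theta{1-\theta}P_jh(x).$$

By (1.1), $E\widehat f_j=P_jf$. For a constant $\lambda>0$, set

$$J=\Big\lfloor\frac1d\log_2\frac n{\ln n}\Big\rfloor,\qquad\mathcal H=\{0,\dots,J\},\qquad\tau_j=\Big(\frac{\lambda2^{jd}\ln n}n\Big)^{1/2}.$$

The thresholds form a geometric sequence, $\tau_j=2^{jd/2}\tau_0$, and $\tau_J\sim1$. Cao's estimator is $\widehat f_n(x)=\widehat f_{j_0(x)}(x)$, where $j_0(x)$ minimizes $\widehat R_j(x)+2\tau_j$ over $\mathcal H$ and

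$$\widehat R_j(x)=\max_{k\in\mathcal H,\ k\ge j}\Big[|\widehat f_j(x)-\widehat f_k(x)|-\tau_j-\tau_k\Big]_+. \tag{2.2}$$

The formula in [1] also includes the indices $k<j$, but their terms are zero. Ties are broken by any fixed rule.

For the risk bounds we assume that

$$\lambda\ge4M_0^2p^2,\qquad M_0=\max\Big\{1,\ \frac A{1-\theta},\ \frac{A(\|h\|_\infty\vee M)}{(1-\theta)^2}\Big\}. \tag{2.3}$$

**Remark 2.1.** Condition (2.3) covers all the values $\lambda>6M_1^2p^2$ allowed in [1]. The constant $M_1$ there is built from a majorant $\Upsilon(x-y)\ge|K_0(x,y)|$. Since $\|\Upsilon\|_\infty\ge A$ and $\|\Upsilon\|_1\ge\int K_0(x,y)\,dy=1$, its definition gives $M_1\ge M_0$.

## 3. Oracle inequality

Define

$$S_j=\widehat f_j-P_jf,\qquad\aleph_n=\max_{j\in\mathcal H}\big[|S_j|-\tau_j\big]_+,\qquad B_j^*=\max_{k\in\mathcal H,\ k\ge j}B_k.$$

The next result is [1, Theorem 3.1], with one constant slightly improved. It needs no smoothness of $f$.

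**Theorem 3.1.** *For every $x\in\mathbb R^d$,*

$$|\widehat f_n(x)-f(x)|\le\min_{j\in\mathcal H}\{5B_j^*(x)+4\tau_j\}+5\aleph_n(x).$$

*Proof.* Fix $x$ and $j$, and put $D=B_j^*+\aleph_n$. For $k\ge j$ we have $|\widehat f_k-f|\le\tau_k+D$, so $\widehat R_j\le2D$. By (2.2) and the minimality of $j_0$,

$$|\widehat f_{j_0}-\widehat f_j|\le(\widehat R_{j_0}+\tau_{j_0})+(\widehat R_j+\tau_j)\le2\widehat R_j+3\tau_j\le4D+3\tau_j.$$

Adding $|\widehat f_j-f|\le\tau_j+D$ completes the proof. □

## 4. Two propositions

The first proposition shows that the stochastic term is negligible.

**Proposition 4.1.** *If $f\le M$, $1\le p<\infty$ and (2.3) holds, then $E\aleph_n(x)^p\lesssim n^{-p}$ for all $x$.*

*Proof.* Fix $j\in\mathcal H$ and let $Y_i=K_j(x,X_i)/(1-\theta)$, so that $S_j(x)=n^{-1}\sum_i(Y_i-EY_i)$. By (2.1), both $|Y_i|$ and $EY_i^2$ are at most $M_02^{jd}$. Take $u=M_0^{-1}(2^{-jd}n\ln n)^{1/2}$. From $2^{jd}\le n/\ln n$ and (2.3),

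$$\frac{u|Y_i|}n\le1,\qquad u\ge\frac{\ln n}{M_0},\qquad u\tau_j\ge2p\ln n.$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and independence give

$$Ee^{\pm uS_j(x)}\le\exp(u^2EY_1^2/n)\le n.$$

Since $y_+^p\le p^pe^y$ for real $y$, it follows that

$$E\big[|S_j(x)|-\tau_j\big]_+^p\le(p/u)^p\,2n\,e^{-u\tau_j}\lesssim(\ln n)^{-p}n^{1-2p}.$$

Now sum over the $O(\ln n)$ levels in $\mathcal H$. □

The second proposition turns the minimum in Theorem 3.1 into a maximum.

**Proposition 4.2.** *Under the assumptions of Proposition 4.1, for all $x$,*

$$E|\widehat f_n(x)-f(x)|^p\lesssim\tau_0^p+\max_{j\in\mathcal H}\big(B_j(x)\wedge\tau_j\big)^p.$$

*Proof.* Let $w=\tau_0\vee\max_{k\in\mathcal H}(B_k(x)\wedge\tau_k)$. By Theorem 3.1 and Proposition 4.1, it suffices to find $j\in\mathcal H$ with $B_j^*(x)+\tau_j\lesssim w$.

If $w<\tau_J$, take the first $j$ with $\tau_j>w$. Then $j\ge1$ and $\tau_j=2^{d/2}\tau_{j-1}\le2^{d/2}w$. For $k\ge j$, the inequalities $B_k(x)\wedge\tau_k\le w<\tau_k$ force $B_k(x)\le w$.

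If $w\ge\tau_J$, take $j=J$. Lemma 2.1(i) gives $B_J^*(x)\lesssim1\sim\tau_J\le w$. □

## 5. Adaptive estimations

For $a\ge0$, put $\delta_a=\tau_0^{2a/(2a+d)}\sim(\ln n/n)^{a/(2a+d)}$, so that $\tau_0\lesssim\delta_a$. The minimum of two numbers is at most any weighted geometric mean of them. Therefore

$$2^{-ja}\wedge\tau_j\le(2^{-ja})^{\frac d{2a+d}}\,\tau_j^{\frac{2a}{2a+d}}=\delta_a\qquad\text{for all }j. \tag{5.1}$$

We begin with the pointwise risk.

**Theorem 5.1.** *Let $0<s<t$, $1\le p<\infty$ and $\rho>0$, and assume (2.3). Then*

$$\sup_{x\in\Omega^\rho}\ \sup_{f\in H^s(\Omega,M)}E|\widehat f_n(x)-f(x)|^p\lesssim\Big(\frac{\ln n}n\Big)^{\frac{sp}{2s+d}}.$$

*Proof.* Lemma 2.1(ii) and (5.1) give $B_j(x)\wedge\tau_j\lesssim\delta_s$. Apply Proposition 4.2. □

**Remark 5.1.** In [1] the supremum is taken over all of $\Omega$, and in that form the bound can fail. Let $d=1$ and $f=cI_{(0,1/c)}$ with $c=M\wedge R^{-1}$. Then $v=P_jf(0)=c\int_0^\infty K_0(0,y)\,dy$ does not depend on $j$. Moreover,

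$$E\max_{j\in\mathcal H}S_j(x)^2\le\sum_{j\in\mathcal H}M_02^j/n\le2M_0/\ln n.$$

Each $P_jf$ is continuous, so $\limsup_{x\to0}E|\widehat f_n(x)-v|\le(2M_0/\ln n)^{1/2}$. But $f$ equals $0$ on $(-1,0)$ and $c$ on $(0,1/c)$, and $v$ is at distance at least $c/2$ from one of these values. With $\Omega$ the corresponding interval, the supremum of the risk over $\Omega$ does not tend to zero.

We now come to the main theorem. Write $p_*=r(2s+d)/d$, with $p_*=\infty$ when $r=\infty$.

**Theorem 5.2.** *Let $0<s<t$, $r,q\in[1,\infty]$ and $1\le p<\infty$, and assume (2.3). Then*

$$\sup_{f\in B^s_{r,q}(M,T)}E\|\widehat f_nI_Q-f\|_p^p\lesssim\Big(\frac{\ln n}n\Big)^{\nu p}\ell_n,$$

*where*

$$\nu=\begin{cases}\dfrac s{2s+d},&p<p_*,\\[2mm] \dfrac{sr}{dp},&p\ge p_*,\ s\le d/r,\\[2mm] \dfrac{s-d/r+d/p}{2(s-d/r)+d},&p\ge p_*,\ s>d/r,\end{cases}\qquad \ell_n=\begin{cases}(\ln n)^{1-r/q},&p=p_*,\ q>r,\\ 1,&\text{otherwise.}\end{cases}$$

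**Remark 5.2.** The statement in [1] has $\ell_n=1$ in all cases. At $p=p_*$, the sum estimated in [1, (5.8)] has about $\ln n$ terms with the same upper bound, and this factor is omitted there. Theorem 5.2 shows that the published bound is nevertheless true for $q\le r$. Theorem 6.1 shows that it is false for $q>r$.

*Proof.* We may assume $r\le p$. Indeed, only $O(2^{jd})$ coefficients of $f$ at level $j$ are nonzero. If $r>p$, Hölder's inequality therefore gives $\|f\|_{B^s_{p,q}}\lesssim1$, and replacing $r$ by $p$ changes neither $\nu$ nor $\ell_n$.

Put $\sigma=(s-d/r)_+$, $\delta=\delta_s$ and $\eta=\delta_\sigma$, so that $\delta\lesssim\eta$. Lemma 2.1(iii) and (5.1) give $B_j\wedge\tau_j\lesssim\tau_j\wedge\eta$ almost everywhere. Since $2^{-jsr}=\delta^{p_*}\tau_j^{r-p_*}$, the same lemma yields

$$\int(B_j\wedge\tau_j)^p\,dx\lesssim(\tau_j\wedge\eta)^{p-r}\|B_j\|_r^r\le\delta^{p_*}c_j^r(\tau_j\wedge\eta)^{p-r}\tau_j^{r-p_*}.$$

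In Proposition 4.2, the levels with $\tau_j\le\delta$ contribute at most $\delta^p$. Bound the maximum over the other levels by their sum, and integrate over $Q$:

$$E\|\widehat f_nI_Q-f\|_p^p\lesssim\delta^p+\delta^{p_*}\Sigma,\qquad\Sigma=\sum_{j\in\mathcal H,\ \tau_j>\delta}c_j^r(\tau_j\wedge\eta)^{p-r}\tau_j^{r-p_*}. \tag{5.2}$$

Recall that $(\tau_j)$ is geometric, that $c_j\lesssim1$, and that $\delta^{p_*}\sim(\ln n/n)^{sr/d}$.

(i) If $p<p_*$, then $\Sigma\lesssim\sum_{\tau_j>\delta}\tau_j^{p-p_*}\lesssim\delta^{p-p_*}$. The risk is $\lesssim\delta^p$.

(ii) If $p=p_*$, then $\Sigma\le\sum_{j\in\mathcal H}c_j^r\lesssim|\mathcal H|^{(1-r/q)_+}\lesssim\ell_n$, by Hölder's inequality when $q>r$ and by $l_q\subset l_r$ otherwise. The risk is $\lesssim\delta^{p_*}\ell_n$.

(iii) If $p>p_*$, then

$$\Sigma\lesssim\sum_{\tau_j\le\eta}\tau_j^{p-p_*}+\eta^{p-r}\sum_{\tau_j>\eta}\tau_j^{r-p_*}\lesssim\eta^{p-p_*}.$$

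The risk is $\lesssim\delta^{p_*}\eta^{p-p_*}$.

In (ii) and (iii), the resulting exponent of $\ln n/n$ is

$$\frac{sr}d+\frac{\sigma(p-p_*)}{2\sigma+d}.$$

For $\sigma=0$ this is $sr/d=\nu p$. For $\sigma>0$, substituting $sr/d=1+\sigma r/d$ and $p_*=2+r(2\sigma+d)/d$ gives $(\sigma p+d)/(2\sigma+d)=\nu p$. □

## 6. Lower bound at the critical index

This section shows that the factor $\ell_n$ cannot be improved. We use the following form of Fano's inequality. It follows from [3, Section 2.10] on bounding the mutual information by the largest divergence.

**Fano's inequality.** *If $m\ge2$ probability measures have pairwise Kullback–Leibler divergences at most $H$, then every test among them has average error probability at least $1-(H+\ln2)/\ln m$.*

**Theorem 6.1.** *Let $0<s<t$, $1\le r<q\le\infty$, $p=p_*$ and $T>0$. There is $M_*$ such that, for every $M\ge M_*$ and all sufficiently large $n$,*

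$$\inf_{\widetilde f}\ \sup_{f\in B^s_{r,q}(M,T)}E\|\widetilde f-f\|_p^p\gtrsim\Big(\frac{\ln n}n\Big)^{\frac{sr}d}(\ln n)^{1-\frac rq},$$

*where the infimum is over all estimators in model (1.1).*

*Proof.* We hide small wavelets at unknown positions on about $\ln n$ levels.

*Parameters.* Fix a $C^\infty$ density $f_0$ supported in $Q$, with $f_0\ge c>0$ on a cube $Q_0\subset Q$. Its Besov norm is finite, because Taylor's formula and the vanishing moments give $b_j\lesssim2^{-j(t-s)}$. Let $M_*=1+(\|f_0\|_\infty\vee\|f_0\|_{B^s_{r,q}})$. Fix $0<\kappa<(s/d)\wedge(1/p)$ and $a=1\wedge(c\kappa/64)^{1/2}$, and put

$$\varepsilon=\frac{\ln n}n,\qquad\gamma=a\sqrt\varepsilon,\qquad m=\lceil n^{\kappa/4}\rceil,\qquad u_j=\varepsilon2^{j(2s+d)}.$$

The set $\mathcal J=\{j:n^\kappa\le u_j\le n^{2\kappa}\}$ has $V\sim\ln n$ elements. For $j\in\mathcal J$, let

$$N_j=\lfloor V^{-r/q}2^{jd}u_j^{-r/2}\rfloor.$$

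We have $2^{jd}\ge\varepsilon^{-r/p}$, and so, uniformly over $\mathcal J$,

$$\begin{gathered}N_j+1\ge V^{-r/q}\varepsilon^{-r/p}n^{-\kappa r}\to\infty,\qquad mN_j\le2n^{-\kappa/4}2^{jd},\\ \gamma2^{jd/2}\le(\varepsilon^sn^{\kappa d})^{\frac1{2s+d}}\to0.\end{gathered} \tag{6.1}$$

*The densities.* Cut $Q_0$ into $V$ congruent slabs, one for each $j\in\mathcal J$. Since $2^{-j}V\to0$, the interior of slab $j$ contains the pairwise disjoint supports of $\gtrsim2^{jd}/V$ wavelets $\Psi^1_{jk}$. By (6.1), for large $n$ we can form from these wavelets $N_j$ disjoint groups of size $m$. Write a group as $G=\{\psi_{G,1},\dots,\psi_{G,m}\}$, and let $U_G$ be the union of its supports. For each choice $\omega=(\omega_G)$ of one index per group, set

$$f_\omega=f_0+\gamma\sum_G\psi_{G,\omega_G}.$$

The perturbation has integral zero and tends to zero uniformly, by (6.1). Its Besov norm is at most $a\le1$, because for $j\in\mathcal J$,

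$$2^{j(s+\frac d2-\frac dr)}\gamma N_j^{1/r}\le aV^{-1/q}.$$

Hence, for large $n$, $f_\omega\in B^s_{r,q}(M,T)$ and $f_\omega\ge c/2$ on $Q_0$.

*The risk.* Let $\omega$ be uniformly distributed, and put $g_\omega=\theta h+(1-\theta)f_\omega$. Fix a group $G$ at level $j$, and condition on all other coordinates of $\omega$. For any two of the $m$ remaining choices $\omega,\omega'$, the divergence between the laws of the sample is at most

$$n\int\frac{(g_\omega-g_{\omega'})^2}{g_{\omega'}}\le\frac{4n\gamma^2}c\le\frac14\ln m.$$

Once $m\ge16$, Fano's inequality shows that every test for $\omega_G$ errs with probability at least $1/2$.

The $m$ candidates are at mutual distance at least $\gamma\|\Psi^1_{j0}\|_p$ in $L^p(U_G)$. Consider the test that picks the candidate nearest to $\widetilde f$ in this norm. When it errs, $\widetilde f$ is at least half that distance from $f_\omega$. The average of $E\int_{U_G}|\widetilde f-f_\omega|^p$ is therefore $\gtrsim\gamma^p2^{jd(p/2-1)}$.

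The sets $U_G$ are disjoint. Summing over the groups and using $dp=r(2s+d)$, we find that the average risk is

$$\gtrsim\sum_{j\in\mathcal J}N_j\gamma^p2^{jd(p/2-1)}\sim\sum_{j\in\mathcal J}V^{-r/q}\varepsilon^{(p-r)/2}=V^{1-r/q}\varepsilon^{sr/d}.$$

The maximal risk is at least this average. □

## 7. Conclusions and future research

For a sufficiently large penalty constant, Proposition 4.2 reduces the risk of Cao's estimator to the truncated biases $B_j\wedge\tau_j$. Their maximum gives the interior pointwise rate, and the single sum (5.2) gives all the $L^p$ rates for bounded, compactly supported Besov densities. When $p=p_*$, $q>r$ and $M$ is sufficiently large, Theorems 5.2 and 6.1 determine the minimax order, including its logarithmic factor.

The proof uses that the resolution levels are totally ordered and that $\theta$ is known. We have not treated anisotropic smoothness or an unknown mixing ratio.
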